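# Global Identifiability of Pose and Shape from Eight Generic Images of a Smooth, Non-Repeating Lambertian Scene

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when image intensities alone determine the camera poses and the shape of a scene. The scene is a smooth Lambertian surface with non-vanishing texture gradient, observed without noise by calibrated cameras. Suppose that no similarity other than the identity maps a patch of the surface onto a patch with the same texture. We prove that, for almost every choice of eight camera centres, any poses and smooth surface that reproduce an open piece of every image are the true poses and a piece of the true surface, up to one similarity. The condition on the scene is also necessary. The result requires no correspondences, initial estimate, small baseline or genericity of the scene. We also prove that the photometric cost of a patch is non-degenerate, up to scale, for almost every three views of it, unless the patch has a continuous similarity symmetry. Whether eight views is the minimum for global identifiability is left open.

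## 1 Introduction

Direct methods in visual odometry and mapping adjust camera poses and depths until the intensities of several images agree [2, 3]. They can therefore use smoothly varying regions that contain no distinctive features. However, an intensity locates a point only up to a slide along its level curve, and every pixel brings an unknown depth. It is not evident that a reconstruction with zero photometric error must be correct.

Bouazza, van Goor, Mahony and Hamel [1] study the planar problem, where the only unknown is a homography. They relate degeneracy of the photometric cost to continuous symmetries of the reference image in $\mathbf{SL}(3)$, and prove local convergence of an observer. They suggest rigid-body motion with measured depth as a next step. Their criterion raises a broader question. If neither the poses nor the depths are known, and competing solutions may be far from the truth, is symmetry still the only source of ambiguity?

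Existing uniqueness results use more information or special scenes. With known point correspondences, the ambiguous configurations have been classified [4, 5]. With known poses, Kutulakos and Seitz [6] describe the photo-consistent shapes, and Baker, Sim and Kanade [7] determine when a complete light field fixes the shape. Horn and Weldon [8] recover restricted motions from brightness derivatives. Stein and Shashua [9] extend their method to three views, and the small-motion constraint of [9] is the closest antecedent of equation (7) below. For curves, Fabbri and Kimia [10] develop the multiview differential geometry, and Fryers, Kaminski and Teicher [11] recover two-view geometry from algebraic curves up to a finite ambiguity. We know of no earlier characterisation of the smooth scenes that are globally determined by finitely many generic images with unknown poses.

We answer the question for smooth Lambertian surfaces with non-vanishing texture gradient, and exact calibrated images. There are three contributions.

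1. We show that, from almost every viewpoint, the homogeneous small-motion brightness constraint has only the scaling solution, unless the patch has a continuous similarity symmetry (Proposition 2).
2. We prove that almost every eight views admit only the correct reconstruction if and only if the scene has no repeated patch. If there are repeated patches but none has a continuous symmetry, confusion between the copies is the only ambiguity (Theorem 1).
3. We prove that almost every three views of a patch give a non-degenerate photometric cost, unless the patch has a continuous similarity symmetry (Theorem 2).

The proofs adapt two ideas from other fields. One is the representation of points of $\mathbb R^3$ by quadratic polynomials, as in Hitchin's minitwistor correspondence [12]. The other is the transfer of first-order information from a generic solution to all other solutions, as in Connelly's work on global rigidity [13].

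Section 2 collects preliminary material. Section 3 formulates the problem and gives the observability analysis. Section 4 proves global identifiability, Section 5 treats the photometric cost, and Section 6 concludes.

## 2 Preliminary material

### 2.1 Notation

Smooth means $C^\infty$, manifolds are second countable, and "almost every" refers to Lebesgue measure. The products $a\cdot b$ and $a\times b$ are extended to $\mathbb C^3$ bilinearly, without conjugation.

A *similarity* is a map $T(P)=sRP+t$ with $s>0$ and $R\in\mathbf{SO}(3)$. One-parameter groups of similarities are generated by the *similarity fields*
$$V(P)=\omega\times P+\sigma P+u .$$
Those with $\sigma=0$ form the six-dimensional space $\mathfrak{se}(3)$. A vector $u$ is identified with the corresponding constant field.

### 2.2 Scenes and images

**Definition 1.** A *scene* $(S,f)$ is a non-empty smooth embedded surface $S\subset\mathbb R^3$ with a smooth texture $f:S\to\mathbb R$ such that $df$ vanishes nowhere. A *patch* is a non-empty open subset of $S$.

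The surface need not be closed or connected, so creases and critical points of the texture can be removed from a physical scene. We write $\tau(P)$ for a unit tangent to the level curve of $f$ at $P$. Its sign never matters.

A patch $U$ is *regular from* $c\in\mathbb R^3\setminus U$ if $P\mapsto (P-c)/|P-c|$ is a diffeomorphism from $U$ onto an open subset of $\mathbb S^2$.

**Assumption 1.** The cameras are calibrated and brightness constancy holds exactly. Thus the image of a regular patch $U$ from the pose $(R,c)$ is the function $I$, homogeneous of degree zero, defined by
$$I\big(R^\top(P-c)\big)=f(P),\qquad P\in U. \tag{1}$$

Let $g(P)$ be the gradient in $\mathbb R^3$ of the left side of (1). It is characterised by
$$g\cdot(P-c)=0,\qquad g\cdot\xi=df(\xi)\quad\text{for all }\xi\in \mathrm T_PS. \tag{2}$$
In particular, $g$ is a non-zero multiple of $n:=\tau\times(P-c)\neq0$.

### 2.3 Vectors as quadratic polynomials

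For $\zeta\in\mathbb C$, let $\nu(\zeta)=(1-\zeta^2,\ i(1+\zeta^2),\ 2\zeta)$. Then $\nu\cdot\nu=0$. For $a\in\mathbb C^3$, put
$$a[\zeta]:=a\cdot\nu(\zeta)=(a_1+ia_2)+2a_3\zeta+(-a_1+ia_2)\zeta^2 .$$
This identifies $\mathbb C^3$ with the polynomials of degree at most two. Set $D=\frac1{2i}\frac{d}{d\zeta}$. Direct computation gives $\nu\times D\nu=\nu$, and hence
$$(a\times b)[\zeta]=a[\zeta]\,Db[\zeta]-b[\zeta]\,Da[\zeta]. \tag{3}$$
Since $a\cdot(Y\times\nu)=(a\times Y)[\zeta]$ for every $a$, it follows that
$$Y\times\nu(\zeta)=\lambda\nu(\zeta)\iff Y[\zeta]=0\ \text{ and }\ DY[\zeta]=\lambda . \tag{4}$$

We use three further elementary facts. A vector is *vertical* if it is parallel to the third axis.

- If $\tau$ is a real, non-vertical unit vector, then $\tau[\zeta]$ has two distinct non-zero roots. Indeed, its extreme coefficients are non-zero and its discriminant is $4$.
- For $\zeta\ne0$, one has $\overline{\nu(\zeta)}=-\bar\zeta^{\,2}\,\nu(-1/\bar\zeta)$.
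- A quadratic form in $x$ that vanishes at every $\nu(\zeta)$ is a multiple of $x\cdot x$.

### 2.4 A consequence of Sard's theorem

Sard's theorem states that the critical values of a smooth map from a manifold to $\mathbb R^d$ form a null set [15]. The following consequence needs no rank hypothesis.

**Lemma 1.** *Let $\mathcal Y$ be a manifold and let $\Theta:\mathbb R^d\times\mathcal Y\to\mathbb R^k$ be smooth. For almost every $c$, the inclusion $\operatorname{im}\partial_c\Theta\subset\operatorname{im}\partial_y\Theta$ holds at every $y$ with $\Theta(c,y)=0$.*

*Proof.* Let $h(c,y,\alpha)=\alpha^\top\Theta(c,y)$ for $\alpha\in\mathbb R^k$. The set $\mathcal Z=\{h=0,\ \partial_ch\neq0\}$ is a smooth hypersurface.

Suppose that the inclusion fails at a zero $(c,y)$ of $\Theta$. Choose $\alpha$ orthogonal to $\operatorname{im}\partial_y\Theta$ but not to $\operatorname{im}\partial_c\Theta$. Then $(c,y,\alpha)\in\mathcal Z$, and both $\partial_yh$ and $\partial_\alpha h=\Theta^\top$ vanish there. The tangent space of $\mathcal Z$ therefore projects into the proper subspace $\ker\partial_ch$ of $\mathbb R^d$. So $c$ is a critical value of the projection $\mathcal Z\to\mathbb R^d$. ∎

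## 3 Application to pose and shape estimation

### 3.1 Problem formulation

A fixed scene $(S,f)$ is observed from centres $\mathbf c=(c_0,\dots,c_m)$. Rotating a camera only rotates its image, so we take all true attitudes to be the identity.

**Definition 2.** A *reconstruction* consists of a scene $(S',f')$, poses $(R_j',c_j')$ and patches $U_j\subset S$, for $j=0,\dots,m$, such that:

- $U_j$ is regular from $c_j$, and $S'$ is regular from $c_j'$;
- the image of $S'$ from $(R'_j,c_j')$ equals the image $I_j$ of $U_j$ from $c_j$.

A reconstruction has to explain only an arbitrarily small piece of each image, so other parts may be occluded or outside the field of view. The patches $U_j$ are not assumed to coincide, or even to meet.

Equality of the images gives diffeomorphisms $\chi_j:S'\to U_j$ and smooth functions $s_j>0$ on $S'$ with
$$P'-c_j'=s_j(P')\,R_j'\big(\chi_j(P')-c_j\big),\qquad f\circ\chi_j=f'. \tag{5}$$
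Here $s_j$ is the ratio of reconstructed depth to true depth in view $j$. The reconstruction is *correct* if one similarity $T$ satisfies $T\circ\chi_j=\mathrm{id}$ and $T(c_j)=c_j'$, and has rotation part $R_j'$, for every $j$.

Let $g_j'$ be the gradient (2) of the reconstruction in view $j$ at $P'$. Let $g_j$ be the true gradient at $P=\chi_j(P')$. Homogeneity of $I_j$ gives $g_j'=s_j^{-1}R_j'g_j$. Therefore
$$g_j'\cdot\big(\omega\times(P'-c_j')+u\big)=g_j\cdot\big((R_j'^\top\omega)\times(P-c_j)+s_j^{-1}R_j'^\top u\big). \tag{6}$$

### 3.2 Ambiguous scenes

**Definition 3.** A *repetition* is a similarity $T\ne\mathrm{id}$ that maps some patch $U$ onto a patch of $S$, with $f\circ T=f$ on $U$. A patch is *symmetric* if some non-zero similarity field satisfies $V\times\tau=0$ on it.

The flow of such a field preserves $S$ and $f$ locally, so a symmetric patch gives repetitions. Symmetric patches are pieces of the classical invariant surfaces [14], painted with constant intensity along the orbits.

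**Proposition 1.** *Suppose that $m=1$, or that $m\geq1$ and the scene has a repetition. Then incorrect reconstructions exist for a non-empty open set of centres.*

*Proof.* Let $T$ be a repetition on $U$, with rotation part $R$. After shrinking, $U$ is regular from every point of some ball. Take $c_0,\dots,c_{m-1},\tilde c$ in this ball, and let $c_m=T(\tilde c)$. Put $S'=U$, keep the true poses for $j<m$, and set $(R_m',c_m')=(R^\top,\tilde c)$. This is a reconstruction with $\chi_0=\mathrm{id}$ and $\chi_m=T$, so it is incorrect.

For $m=1$, take centres from which a patch is regular and $g_0,g_1$ are independent at one of its points $P$. For any rotation $R$ near the identity, the implicit function theorem shows that
$$I_0(P'-c_0)=I_1\big(R^\top(P'-c_1)\big)$$
defines a smooth surface near $P$, which is $C^1$-close to $S$. A small piece of it, with texture $I_0(P'-c_0)$, is a reconstruction with relative attitude $R$. It is incorrect unless $R$ is the identity. ∎

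### 3.3 Observability under small motions

Fix a patch $U$ and a point $P_*\in U$. Choose positively oriented orthonormal coordinates such that the normal at $P_*$ is not vertical and
$$U^\circ=\{P\in U:\tau(P)\text{ is not vertical}\}$$
is dense in $U$. This is possible because only countably many directions can be the direction of $\tau$ on a whole open set. Define
$$\Lambda=\big\{(\zeta,\ P[\zeta],\ DP[\zeta]) : P\in U^\circ,\ \tau(P)[\zeta]=0\big\}\subset\mathbb C^3,$$
and denote the coordinates of this $\mathbb C^3$ by $(\zeta,p,q)$.

**Lemma 2.** *The ideal of complex polynomials vanishing on $\Lambda$ is generated by a single polynomial $\Phi$, possibly zero.*

*Proof.* Locally, each root $\zeta$ is a smooth function of $P$. So $\Lambda$ is covered by the images of smooth maps $\gamma:P\mapsto(\zeta,p,q)$. For $\xi\in \mathrm T_PS$,
$$dp(\xi)-2iq\,d\zeta(\xi)=\xi[\zeta],\qquad dq(\xi)-2i\,D^2P[\zeta]\,d\zeta(\xi)=D\xi[\zeta].$$
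For $\xi=\tau$, the first right side is zero. The second is non-zero, because the root is simple. For $\xi$ independent of $\tau$, the first right side is non-zero. Otherwise $\nu(\zeta)$ would be a multiple of the real vector $\tau\times\xi$, contradicting $\nu\cdot\nu=0$. Hence the image of $d\gamma$ spans two complex dimensions.

An algebraic set of dimension at most one is a smooth complex curve away from finitely many points. Therefore $\gamma$ maps no open set into such a set.

If the ideal is non-zero, write it as $\Phi\mathfrak J$, where $\Phi$ is the greatest common divisor of its elements. The elements of $\mathfrak J$ have no common factor, so their common zero set has dimension at most one. If $\Phi(\gamma(P))\ne0$, then $\gamma$ maps a neighbourhood of $P$ into that set, which is impossible. So $\Phi$ vanishes on $\Lambda$ and generates the ideal. ∎

In these coordinates, let
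$$b_1=-\tfrac12(1,i,0),\qquad b_2=\tfrac12(0,0,1),$$
so that $b_1[\zeta]=\zeta^2$ and $b_2[\zeta]=\zeta$. Consider the following linear equation for $A_1,A_2\in\mathfrak{se}(3)\otimes\mathbb C$:
$$(n\cdot b_2)\big(n\cdot A_1(P)\big)-(n\cdot b_1)\big(n\cdot A_2(P)\big)=0\quad\text{on }U,\qquad n=\tau\times(P-c). \tag{7}$$
It results from eliminating the depth between two small-motion brightness constraints, as in [9], except that the baselines are complex. The pair of constant fields $(b_1,b_2)$ is always a solution and represents a change of scale.

**Proposition 2.** *If $U$ is not symmetric, then for almost every $c\in\mathbb R^3$ the only solutions of (7) are the multiples of $(b_1,b_2)$.*

*Proof.* Each $P\in U$ gives one linear equation in twelve unknowns, with coefficients polynomial in $c$. If some $11\times11$ minor of this system is a non-zero polynomial, the claim follows. We assume that all these minors vanish identically, and show that $U$ is symmetric.

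The system then has rank at most ten over the field $\mathbb C(c)$. So it has a solution, polynomial in $c$, that is not a $\mathbb C(c)$-multiple of $(b_1,b_2)$. With $Y=P-c$, write this solution as $A_j(P)=\omega_j\times Y+u_j$, where $\omega_j,u_j\in\mathbb C[c]^3$. Define
$$w(x)=(x\cdot b_2)\,\omega_1-(x\cdot b_1)\,\omega_2,\qquad Q(x)=(x\cdot b_2)(x\cdot u_1)-(x\cdot b_1)(x\cdot u_2).$$
Equation (7) becomes
$$w(n)\cdot(Y\times n)+Q(n)=0\qquad\text{for all }P\in U,\ c\in\mathbb C^3. \tag{8}$$
Introduce the polynomial
$$G(\zeta,\lambda,c)=\big(\omega_1[\zeta]-\zeta\,\omega_2[\zeta]\big)\lambda+u_1[\zeta]-\zeta\,u_2[\zeta].$$
It satisfies $\zeta G=\lambda\,w(\nu)\cdot\nu+Q(\nu)$, where $\nu=\nu(\zeta)$.

*Step 1: $G$ is not zero.* Suppose that it is. Then the quadratic forms $w(x)\cdot x$ and $Q(x)$ are multiples of $x\cdot x$. Hence
$$w(x)=\alpha x+a\times x,\qquad Q(x)=\kappa\,x\cdot x,$$
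with $\alpha,a,\kappa$ polynomial in $c$. Since $Y\cdot n=0$, equation (8) reduces to $(a\cdot Y+\kappa)(n\cdot n)=0$. For fixed $P$, the factor $n\cdot n$ is a non-zero polynomial in $c$. Thus $a\cdot(P-c)+\kappa=0$ for all $P$ and $c$. Differentiating in $P$ shows that $a$ is a multiple of the real unit normal $N_*$ at $P_*$.

On the other hand, $w(\nu(0))=0$ because $b_1[0]=b_2[0]=0$. So $a\times\nu(0)=-\alpha\nu(0)$, and (4) gives $a[0]=0$. As $N_*$ is not vertical, $N_*[0]\neq0$. Therefore $a=0$, and then $\alpha=\kappa=0$.

Now $w=0$ gives $\omega_1=\omega_2=0$. By unique factorisation, $Q=0$ makes $(u_1,u_2)$ a multiple of $(b_1,b_2)$. This contradicts the choice of the solution.

*Step 2: $\Phi$ yields a divisor of $G$.* Let $\mathcal T\subset\mathbb C^5$ be the set of $(\zeta,\lambda,c)$ such that, for some $P\in U^\circ$,
$$\tau(P)\cdot\nu(\zeta)=0,\qquad (P-c)\times\nu(\zeta)=\lambda\nu(\zeta). \tag{9}$$
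Fix such $P$ and $\zeta$, and note that $\zeta\ne0$. By (4), $c$ ranges over the plane $Y\cdot\nu=0$, and $\lambda=DY[\zeta]$. Both $\tau$ and $Y$ are orthogonal to $\nu$, so $n=\theta\nu$ for a scalar $\theta$. This scalar vanishes only on the line where $Y\in\mathbb C\tau$. Equation (8) gives $\theta^2\zeta G=0$. By continuity in $c$, the polynomial $G$ vanishes on $\mathcal T$.

Write $c[\zeta]=k_0+k_1\zeta+k_2\zeta^2$. The map
$$(\zeta,\lambda,c)\mapsto\big(\zeta,\ c[\zeta],\ \lambda+Dc[\zeta],\ k_1,\ k_2\big)$$
is a polynomial automorphism of $\mathbb C^5$. By (4), it takes $\mathcal T$ onto $\Lambda\times\mathbb C^2$. Lemma 2 shows that the ideal of $\mathcal T$ is generated by
$$\Psi(\zeta,\lambda,c)=\Phi\big(\zeta,\ c[\zeta],\ \lambda+Dc[\zeta]\big).$$
So $\Psi$ divides $G\ne0$. Consequently $\Psi\neq0$, its degree in $\lambda$ is at most one, and its degree $\ell$ in $\zeta$ is at most three.

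*Step 3: $\ell$ is even.* Since $P$ and $\tau$ are real, conjugating (9) shows that $\mathcal T$ is invariant under $(\zeta,\lambda,c)\mapsto(-1/\bar\zeta,\bar\lambda,\bar c)$. On polynomials of degree at most $\ell$ in $\zeta$, define the antilinear operation
$$H^*(\zeta,\lambda,c)=\zeta^{\ell}\,\overline{H(-1/\bar\zeta,\bar\lambda,\bar c)}.$$
It satisfies $H^{**}=(-1)^\ell H$. The polynomial $\Psi^*$ vanishes on $\mathcal T$, and its degree in each variable is at most that of $\Psi$. So $\Psi^*=\mu\Psi$ for a constant $\mu$. Applying the operation again gives $(-1)^\ell=|\mu|^2$. Hence $\ell$ is even, and $\ell\le2$.

*Step 4: $\Phi$ defines a symmetry.* Write $\Phi=\Phi_1(\zeta,p)\,q+\Phi_0(\zeta,p)$. Then
$$\Psi=\Phi_1(\zeta,c[\zeta])\,\lambda+\Phi_1(\zeta,c[\zeta])\,Dc[\zeta]+\Phi_0(\zeta,c[\zeta]).$$
Give $\zeta$ weight one and $p$ weight two. For any polynomial $\varphi(\zeta,p)$, the degree of $\varphi(\zeta,c[\zeta])$ in $\zeta$ equals the weighted degree of $\varphi$. This is because distinct monomials of top weight contribute distinct powers of $k_2$.

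Since $\ell\leq2$, the weighted degrees of $\Phi_1$ and $\Phi_0$ are at most two and three respectively. Thus
$$\Phi_1=\beta_0\,p+\omega[\zeta],\qquad\Phi_0=(\beta_1\zeta+\beta_2)\,p+\beta_3\zeta^3+u[\zeta],$$
with constants $\beta_r\in\mathbb C$ and $\omega,u\in\mathbb C^3$. Let $\eta$ be the coefficient of $\zeta^2$ in $\omega[\zeta]$. The coefficient of $\zeta^3$ in $\Psi$ is
$$(\beta_0k_2+\eta)\,k_2/i+\beta_1k_2+\beta_3,$$
and it vanishes identically. Hence $\beta_0=\beta_3=0$ and $\beta_1=-\eta/i$. This means that $\beta_1\zeta+\beta_2=\sigma-D\omega[\zeta]$ for a constant $\sigma$, so
$$\Phi=\omega[\zeta]\,q-p\,D\omega[\zeta]+\sigma p+u[\zeta].$$

Let $V(P)=\omega\times P+\sigma P+u$. This field is non-zero because $\Phi\ne0$. By (3),
$$\Phi\big(\zeta,P[\zeta],DP[\zeta]\big)=V(P)[\zeta].$$
For $P\in U^\circ$, the polynomial $V(P)[\zeta]$ therefore vanishes at both roots of $\tau(P)[\zeta]$. It has degree at most two, so $V(P)\in\mathbb C\,\tau(P)$. By density, $V\times\tau=0$ on $U$. The real or the imaginary part of $V$ is a non-zero real similarity field with the same property. Hence $U$ is symmetric. ∎

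The next lemma says that a false depth map cannot imitate the image changes caused by all translations of the camera.

**Lemma 3.** *Suppose that no patch of $S$ is symmetric. For almost every $c$, the following hold on every patch $U$ that is regular from $c$.*

*(a) If $A\in\mathfrak{se}(3)$ and $g\cdot A(P)=0$ on $U$, then $A=0$.*

*(b) Let $h:U\to\mathbb R$. Suppose that for each $e\in\mathbb R^3$ there are $\omega_e,u_e\in\mathbb R^3$ with*
$$g\cdot e=g\cdot\big(\omega_e\times(P-c)+h\,u_e\big)\quad\text{on }U.$$
*Then $h$ is locally constant.*

*Proof.* Fix a countable base of patches. Take $c$ such that the conclusion of Proposition 2 holds for each of them, in its own coordinates. Let $B\subset U$ be a patch of the base. In both hypotheses, $g$ can be replaced by $n$.

For (a), the pair $(A,0)$ solves (7) on $B$. It is a multiple of $(b_1,b_2)$, so it is zero.

For (b), choose $\omega_e,u_e$ on a basis and extend them linearly in $e$. If $u_e=0$, part (a) gives $e=0$. So $e\mapsto u_e$ is invertible. After complexification, there are therefore $A_1,A_2\in\mathfrak{se}(3)\otimes\mathbb C$ with
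$$n\cdot A_j(P)=h\,n\cdot b_j,\qquad j=1,2.$$
This pair solves (7) on $B$, so $A_j=\mu b_j$ for a constant $\mu$. Thus $(h-\mu)\,n\cdot b_j=0$ for $j=1,2$. No non-zero real vector is orthogonal to both $b_1$ and $b_2$. Hence $h=\mu$ on $B$. ∎

## 4 Global identifiability

Lemma 3 concerns infinitesimal motions, whereas a reconstruction may be far from the truth. The link is that, for almost all centres, every reconstruction can follow every infinitesimal motion of the true cameras.

**Lemma 4.** *For almost every $\mathbf c$, every reconstruction has the following property. For all $e_0,\dots,e_m\in\mathbb R^3$, there are $A_0,\dots,A_m\in\mathfrak{se}(3)$ and a function $v:S'\to\mathbb R^3$ such that*
$$g_j'\cdot\big(A_j(P')-v(P')\big)=g_j\cdot e_j\quad\text{on }S',\qquad j=0,\dots,m. \tag{10}$$
*Moreover:*

*(i) if $(S',f')$ is a patch of $(S,f)$, there is a solution with $v=0$;*

*(ii) if $c_0'=c_1'$, there is a solution with $A_0(c_0')=A_1(c_1')$.*

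*Proof.* For each $N\geq1$, consider the equations
$$P_k'-c_j'=s_{jk}R_j'(P_{jk}-c_j),\qquad f(P_{jk})=\phi_k,\qquad 0\le j\le m,\quad 1\le k\le N. \tag{11}$$
The unknown $y$ consists of $R_j'\in\mathbf{SO}(3)$, $c_j',P_k'\in\mathbb R^3$, $P_{jk}\in S$ and $s_{jk},\phi_k\in\mathbb R$. This is a smooth system on a finite-dimensional manifold, and it depends only on the true scene. We also consider its restrictions to two submanifolds. On the first, each $(P_k',\phi_k)$ lies in the graph of $f$. On the second, $c_0'=c_1'$. Take $\mathbf c$ outside the null sets given by Lemma 1 for these countably many systems.

By (5), any reconstruction and any points $P_1',\dots,P_N'\in S'$ give a solution of (11). By Lemma 1, the linearised system has a solution with $\delta c_j=e_j$. Write $\delta R_j'\,x=\omega_j\times R_j'x$, and put $A_j(P')=\omega_j\times(P'-c_j')+\delta c_j'$. The linearised equations are
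$$\delta P_k'-A_j(P_k')=\delta s_{jk}\,R_j'(P_{jk}-c_j)+s_{jk}R_j'(\delta P_{jk}-e_j),\qquad df(\delta P_{jk})=\delta\phi_k .$$
Take the scalar product of the first with $g_j'=s_{jk}^{-1}R_j'g_j$, and use (2). This gives
$$g_j'\cdot\big(\delta P_k'-A_j(P_k')\big)=\delta\phi_k-g_j\cdot e_j .$$
Choose $\xi_k\in \mathrm T_{P_k'}S'$ with $df'(\xi_k)=\delta\phi_k$. Then $g_j'\cdot\xi_k=\delta\phi_k$ for every $j$. So (10) holds at $P_k'$ with $v=\delta P_k'-\xi_k$.

In case (i), we use the first restricted system and take $\xi_k=\delta P_k'$. In case (ii), we use the second, which gives $\delta c_0'=\delta c_1'$.

It remains to pass from finitely many points to all of $S'$. For each $P'$, consider the tuples $(A_j)$ for which (10) can be solved at $P'$, with the extra condition in case (i) or (ii). They form an affine subspace of $\mathfrak{se}(3)^{m+1}$. We have shown that every finite intersection of these subspaces is non-empty. A finite intersection of least dimension is contained in all of them, and any of its elements is a solution. ∎

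**Theorem 1.** *Let $(S,f)$ be a scene observed, under Assumption 1, from $m+1\ge8$ centres.*

*(a) Suppose that no patch is symmetric. For almost every $\mathbf c$, all the depth ratios $s_j$ of every reconstruction are locally constant. Thus, on each connected component of $S'$, each $\chi_j$ is a similarity that takes the $j$-th reconstructed pose to the $j$-th true pose.*

*(b) The scene has no repetition if and only if, for almost every $\mathbf c$, every reconstruction is correct.*

*Proof.* For (a), take $\mathbf c$ with distinct centres such that Lemma 4 holds and Lemma 3 holds at each $c_j$. Consider any reconstruction.

*Step 1: the first two reconstructed views have parallax.* Suppose that $c_0'=c_1'$. Then $g_0'=g_1'$ by (2). Apply Lemma 4(ii) with $e_0=0$ and $e_1\ne0$, and subtract the equations for $j=0$ and $j=1$. For some $\omega$, we obtain
$$g_1'\cdot\big(\omega\times(P'-c_1')\big)=g_1\cdot e_1 .$$
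By (6), $g_1$ is orthogonal on $U_1$ to the non-zero field $(R_1'^\top\omega)\times(P-c_1)-e_1$. This contradicts Lemma 3(a). Hence $d':=c_1'-c_0'\neq0$.

If $g_0'$ and $g_1'$ were parallel on an open set, then (2) would give $g_0'\cdot d'=0$ there. Then $g_0\cdot R_0'^\top d'=0$ on a patch, again contradicting Lemma 3(a). So $g_0'$ and $g_1'$ are independent on a dense open subset of $S'$. Let $W$ be any connected component of this subset.

*Step 2: one depth ratio is constant on $W$.* Define the spaces of functions on $W$
$$M_j=\{\,g_j'\cdot A(P'):A\in\mathfrak{se}(3)\,\}.$$
Since $g_j'\cdot(P'-c_j')=0$, the space $M_j$ also contains $g_j'\cdot V$ for every similarity field $V$.

Call view $j$ *good* if $g_j\cdot e\in M_j$ for all $e\in\mathbb R^3$. By (6) and Lemma 3(b), with $h=1/s_j$, the ratio $s_j$ of a good view is constant on $W$.

Suppose that none of the six views $k=2,\dots,7$ is good. For each of them, choose $e_k$ with $g_k\cdot e_k\notin M_k$. Apply Lemma 4 with this velocity for camera $k$ and zero velocity for the others, and call the solution $(A_j^k,v^k)$. Then
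$$g_j'\cdot v^k\in M_j\quad(j\ne k),\qquad g_k'\cdot v^k\notin M_k. \tag{12}$$

The space $\mathfrak{se}(3)/\mathbb R d'$ has dimension five, so the six differences $A_1^k-A_0^k$ are dependent in it. Choose $\alpha_2,\dots,\alpha_7$, not all zero, such that the combinations $A_j=\sum_k\alpha_kA_j^k$ satisfy $A_1-A_0=\sigma d'$ for some $\sigma\in\mathbb R$. Put $v=\sum_k\alpha_kv^k$, and define the similarity field
$$V(P')=A_0(P')+\sigma(P'-c_0')=A_1(P')+\sigma(P'-c_1').$$
Equations (2) and (10) give
$$g_0'\cdot(v-V)=g_1'\cdot(v-V)=0 .$$
All the $g_j'$ are orthogonal to the level curve of $f'$. On $W$ they are therefore pointwise linear combinations of $g_0'$ and $g_1'$. Hence $g_j'\cdot v=g_j'\cdot V\in M_j$ for every $j$. By (12), every $\alpha_k$ is zero, which is a contradiction. So some view $k$ is good.

*Step 3: all depth ratios are constant on $W$.* Since $s_k$ is constant, (5) shows that $\chi_k|_W$ is the restriction of a similarity. Apply this similarity to $W$ and to all the reconstructed cameras. The result is a reconstruction whose scene is the patch $\chi_k(W)$ of $(S,f)$, and whose depth ratios are $s_j/s_k$. By Lemma 4(i), all its views are good. So every $s_j$ is constant on $W$.

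Thus $ds_j=0$ on a dense subset of $S'$, and by continuity on all of $S'$. This proves (a).

For (b), a repetition gives incorrect reconstructions on an open set of centres, by Proposition 1. Conversely, suppose that there is no repetition. Then no patch is symmetric, and (a) applies. On a component $C$ of $S'$, the map $\chi_j$ is inverse to the similarity
$$T_j(P)=c_j'+s_jR_j'(P-c_j).$$
The similarity $T_j^{-1}T_0$ maps $\chi_0(C)$ onto $\chi_j(C)$ and preserves $f$, so it is the identity. Hence all the $T_j$ equal one similarity $T$. It has rotation part $R_0'$ and sends the distinct points $c_0,c_1$ to $c_0',c_1'$. It is therefore the same for every component, and the reconstruction is correct. ∎

**Remark 1.** The exceptional null set depends on the true scene, but not on the reconstruction. The reconstructed cameras are not assumed to be in general position.

**Remark 2.** A scene can be identifiable although all its images are degenerate in the sense of [1]. Take the planar quadrant $x,y>0$ with texture $f=x^2+2y^2$. Its level curves are orbits of a one-parameter group of homographies. However, the only maps of the plane that are induced by similarities and preserve $f$ on an open set are $(x,y)\mapsto(\pm x,\pm y)$. So the quadrant has no repetition, and Theorem 1 applies.

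## 5 Non-degeneracy of the photometric cost

Proposition 2 also gives the counterpart, for unknown depth, of the non-degeneracy criterion in [1]. Here three views suffice.

Fix a patch $U$ with compact closure in $S$. Call the centres *admissible* if this closure lies in a patch that is regular from each of them. Parametrise $U$ by $P=c_0+z(x)\,x$, with $x\in\mathcal X\subset\mathbb S^2$, and keep the pose of camera $0$ fixed. For poses near the true ones and a continuous depth $\hat z$ uniformly near $z$, define
$$\mathcal C=\frac12\sum_{j=1}^m\int_{\mathcal X}\Big(I_j\big(\hat R_j^\top(c_0+\hat z(x)\,x-\hat c_j)\big)-I_0(x)\Big)^2dx .$$
The residuals vanish at the truth. Consider pose variations $A_j\in\mathfrak{se}(3)$ and a depth variation $\delta z=tz$, where $t$ is bounded and continuous. The Hessian in this direction is
$$\sum_{j=1}^m\int_{\mathcal X}\Big(g_j\cdot\big(t\,(P-c_0)-A_j(P)\big)\Big)^2dx. \tag{13}$$
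Put $d_j=c_j-c_0$. The Hessian vanishes on the changes of scale $A_j=\sigma d_j$, $t\equiv\sigma$. We call the cost *non-degenerate* if it vanishes in no other direction.

**Theorem 2.** *If $U$ is not symmetric, the cost is non-degenerate for almost every admissible triple $(c_0,c_1,c_2)$. If $U$ is symmetric, the cost is degenerate for every $m\geq1$ and all admissible centres.*

*Proof.* Suppose that $U$ is not symmetric. Let $n_j=\tau\times(P-c_j)$. Then $n_j\cdot(P-c_0)=n_j\cdot d_j=n_0\cdot d_j$. So (13) vanishes exactly when
$$n_j\cdot A_j(P)=t\,n_0\cdot d_j\quad\text{on }U,\qquad j=1,2. \tag{14}$$
Eliminating $t$ gives
$$(n_0\cdot d_2)\big(n_1\cdot A_1(P)\big)-(n_0\cdot d_1)\big(n_2\cdot A_2(P)\big)=0 . \tag{15}$$
This is a linear system in $(A_1,A_2)$, with coefficients polynomial in $(c_0,d_1,d_2)$. It always has the solution $(d_1,d_2)$.

Substitute $d_j=\varepsilon b_j$, divide by $\varepsilon$, and let $\varepsilon\to0$. The limit is (7), which has rank eleven for some $c_0$ by Proposition 2. Therefore some $11\times11$ minor of (15) is a non-zero polynomial. For almost every real triple, (15) then forces $A_j=\sigma d_j$ for a constant $\sigma$.

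Equation (14) now gives $(t-\sigma)\,n_0\cdot d_1=0$. For each $P$, the factor $n_0\cdot d_1$ is a non-zero polynomial in $(c_0,d_1)$. By Fubini's theorem, for almost every triple it is non-zero at almost every $P$. Continuity gives $t\equiv\sigma$.

Now suppose that $U$ is symmetric, with field $V(P)=\omega\times P+\sigma P+u$. Put
$$A_1(P)=V(P)-\sigma(P-c_1),$$
which belongs to $\mathfrak{se}(3)$. It is non-zero, because $V$ is tangent to $U$ and the viewing rays are not. By (2), $g_1\cdot A_1=0$. Taking $t=0$ and $A_j=0$ for $j>1$ gives a null direction of (13) that is not a change of scale. ∎

## 6 Conclusions

For smooth Lambertian scenes with non-vanishing texture gradient, repetition under a similarity is the only obstruction to global identifiability from almost every eight exact calibrated views. Continuous similarity symmetry is the only obstruction to a non-degenerate photometric cost from almost every three views. The symmetry principle found in [1] for homographies therefore extends to unknown surfaces, and holds globally.

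These are uniqueness results. They do not provide a globally convergent algorithm or bounds under noise and pixel sampling. By Proposition 1 and Theorem 1, the least number of views for which Theorem 1(b) holds is between three and eight. Its value remains open, as do the corresponding questions for unknown exposure and unknown calibration.
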